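# Causal Invariance Learning via a One-Point Inequality: A Short Analysis of NegDRO

Claude

*Autonomous unpublished manuscript*

## Abstract

Negative weighted distributionally robust optimization (NegDRO) estimates a linear causal outcome model from several environments by minimizing a nonconvex worst-case risk. Wang, Hu, Bühlmann and Guo proved that, under additive interventions, its stationary points are close to the causal model and a gradient method approaches that model at an explicit rate. We give a short proof with the same hypotheses, algorithm, output rule and rates. (i) For the landscape, one deterministic inequality covers the population and empirical problems, with or without a ridge penalty. (ii) For convergence, completing one square replaces Danskin's theorem, the Lipschitz analysis of the maximizing weight, and the smoothness of the objective. (iii) The inequality in (i) also gives geometric convergence of the last iterate, up to the statistical and regularization errors. The only result imported into these proofs is the standard concentration bound for a sample second-moment matrix.

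## 1 Introduction

A regression fitted to one data set cannot separate the causes of an outcome from its effects or from confounded covariates. Data from several environments help, because the causal outcome model keeps the same risk when the covariates are perturbed. NegDRO (Wang et al., 2024) exploits this by penalizing the gap between the largest and the average risk. The following example shows why this nonconvex penalty is tractable.

**Example 1.** Take two covariates and three environments: a baseline, and one additive intervention on each covariate. Let the second-moment matrices of the covariates be $I$, $\mathrm{diag}(4,1)$ and $\mathrm{diag}(1,4)$. If a prediction model differs from the causal one by $u$, its largest risk exceeds its average risk by
$$\max\{2u_1^2-u_2^2,\ 2u_2^2-u_1^2\}.$$
Both pieces are saddles, but their average is $\|u\|^2/2$. The active piece $q$ therefore satisfies $\langle\nabla q(u),u\rangle=2q(u)\ge\|u\|^2$. A small gradient step brings any $u\neq0$ closer to zero, whichever piece is active.

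### 1.1 Problem Formulations and Gaps

The main result of Wang et al. (2024) consists of a landscape theorem and a finite-sample convergence theorem, their Theorems 4 and 5. The proofs raise two questions.

*(Q1)* **Landscape:** *Can one argument handle sampling error and nonsmoothness together?*

*(Q2)* **Convergence:** *Is it necessary to know how the maximizing weight varies with the prediction model?*

For *(Q1)*, the existing proof inverts the structural matrix in blocks and expands the population and empirical risks. It then expresses the objective through its gradient and bounds the objective from below. The last two steps are repeated for four versions of the problem (their Theorems 4, 7, 8 and 9).

For *(Q2)*, it establishes joint smoothness in the model and the weight, deduces that the maximizing weight is Lipschitz, and applies Danskin's theorem to obtain a Lipschitz gradient. The usual descent argument follows (their Lemmas 4 and 5 and Proposition 3).

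### 1.2 Results and Contributions

1. We bound the inner product of the update direction with the estimation error directly, without evaluating the objective. Sampling error enters through one operator norm, and all four landscape theorems are special cases (Theorem 1).
2. We compare objective values through the vector of risks, where the change of weight is eliminated by completing a square. This proves the convergence theorem with explicit constants and for a wider range of step sizes (Theorem 2).
3. As a by-product, the last iterate has an optimization error that decays geometrically in the number $T$ of iterations, in place of $T^{-1/4}$. This needs neither a ridge penalty nor an assumption of bounded iterates (Theorem 3).

### 1.3 Related Literature

**NegDRO.** The estimator, the algorithm and the identification condition are from Wang et al. (2024), whose proof is the only earlier one we know. We keep two of their ideas: comparing the maximizing weight with a fixed weight $w^0$, and combining an error bound with a small gradient. An inner-product inequality also occurs in their landscape proofs as an intermediate step.

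**Causal Invariance Learning.** Invariance as a route to causality was developed by Peters et al. (2016). Negative weights on risks appear in Krueger et al. (2021). The invariance of the vector $v$ in (3) below is Proposition 1 of Rothenhäusler et al. (2019). Zhang et al. (2026) treat general interventions with a different estimator, computed by mixed-integer programming.

**Minimax Optimization.** Wang et al. obtain smoothness through Lemma 4.3 of Lin et al. (2020). Our Lemma 1 is instead the quadratic bound behind the smoothing method of Nesterov (2005), applied in the space of risks and proved directly. Viewing the objective as a convex function of a smooth map is standard; see Drusvyatskiy and Paquette (2019).

**One-Point Conditions.** Inequality (5) is an approximate form of the restricted secant inequality; see Karimi et al. (2016). Deducing geometric convergence from such an inequality by expanding a square is also standard, as in Candès et al. (2015).

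### 1.4 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $m=|\mathcal E|$ for the number of environments, and $\Delta$ for the probability simplex in $\mathbb R^m$. A random vector $Z$ is *$K$-sub-Gaussian* if $\mathbb E\exp(\langle x,Z\rangle^2/K^2)\le2$ for all unit vectors $x$. This implies $\|\mathbb E[ZZ^\top]\|\le K^2$.

**Fact 1** (Vershynin, 2012, Theorem 5.39 and Remark 5.40). *Let $Z_1,\dots,Z_N$ be independent copies of a $K$-sub-Gaussian vector $Z\in\mathbb R^d$. For every $s\ge0$, with probability at least $1-2\exp(-s)$,*
$$\Big\|\frac1N\sum_{i}Z_iZ_i^\top-\mathbb E[ZZ^\top]\Big\|\le CK^2\left(\sqrt{\frac{d+s}N}+\frac{d+s}N\right),$$
*where $C$ is an absolute constant.*

### 1.5 Organization

Section 2 describes the model and the objective. Section 3 states and discusses the results, and Section 4 concludes. Appendix A contains the complete proofs.

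## 2 Additive Intervention and NegDRO

### 2.1 Additive Intervention

In environment $e\in\mathcal E$, the outcome $Y^e\in\mathbb R$ and the covariates $X^e\in\mathbb R^p$ satisfy
$$\begin{pmatrix}Y^e\\X^e\end{pmatrix}=B\begin{pmatrix}Y^e\\X^e\end{pmatrix}+\varepsilon^e,\qquad \varepsilon^e\overset d=\eta+\begin{pmatrix}0\\ \delta^e\end{pmatrix},\qquad \mathbb E[\eta\,\delta^{e\top}]=0.\tag{1}$$
The matrix $B$ and the law of $\eta=(\eta_Y,\eta_X)$ are common to all environments, and $I-B$ is invertible. The first row of $B$ is $(0,\beta^{*\top})$, so that
$$Y^e=\beta^{*\top}X^e+\varepsilon^e_Y.\tag{2}$$
The target $\beta^*$ is the *causal outcome model*. Hidden confounding is allowed.

The vector $Z^e=(\varepsilon_Y^e,X^e)$ is a fixed linear image of $\varepsilon^e$, and (1) gives $\mathbb E[\varepsilon_Y^e\varepsilon^e]=\mathbb E[\eta_Y\eta]$. Hence $\mathbb E[\varepsilon_Y^eZ^e]$ does not depend on $e$, and we may write
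$$M_e:=\mathbb E[Z^eZ^{e\top}]=\begin{pmatrix}\sigma^2&v^\top\\v&\Sigma_e\end{pmatrix},\qquad \Sigma_e=\mathbb E[X^eX^{e\top}].\tag{3}$$

### 2.2 Causal Identification Condition

We use the heterogeneity condition of Wang et al. (2024).

**Condition 1.** There are $w^0\in\Delta$ and $\lambda>0$ such that $\sum_e(w_e^0-1/m)\Sigma_e\succeq\lambda I$.

### 2.3 The NegDRO Objective

We observe $n_e$ independent copies of $(X^e,Y^e)$ and put $n=\min_en_e$. Let $\widehat M_e$ be the sample version of $M_e$, and define
$$\widehat R_e(b)=\frac1{n_e}\sum_i(y_i^e-b^\top x_i^e)^2,\qquad \widehat R=(\widehat R_e)_{e\in\mathcal E},\qquad \xi=\max_e\|\widehat M_e-M_e\|.$$
Given $\gamma\ge0$ and $\mu\ge0$, set $\theta=1/(1+\gamma m)$ and $a(w)=w-\gamma\theta\mathbf 1$. NegDRO minimizes
$$\widehat\Phi_\mu(b)=\max_{w\in\Delta}f(b,w),\qquad f(b,w)=\langle a(w),\widehat R(b)\rangle-\mu\|w\|^2.$$
An *update direction* at $b$ is a vector
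$$g=\sum_ea_e(w)\nabla\widehat R_e(b),\qquad\text{where } w\text{ maximizes } f(b,\cdot)\text{ over }\Delta.\tag{4}$$
For $\mu>0$ it equals $\nabla\widehat\Phi_\mu(b)$, by Lemma 1 in Appendix A.1. For $\mu=0$ the update directions form the convex hull of the active gradients, which is the subdifferential of a finite maximum of smooth functions.

The population problem is the case $\widehat M_e=M_e$, in which $\xi=0$. All our deterministic statements include it.

## 3 Landscape and Convergence of NegDRO

The statistical and regularization errors are collected in the radius
$$\rho=\frac{2\|v\|}{\lambda(1+\gamma m)}+\sqrt{\frac{2\mu+8\xi}{\lambda}}.$$

### 3.1 Benign Landscape

**Theorem 1 (Landscape).** *Assume (1), Condition 1 and $\xi\le\lambda/8$. Let $\mu\ge0$, let $g$ be an update direction at any $b\in\mathbb R^p$, and put $r=\|b-\beta^*\|$. If $r\ge\rho$, then*
$$\langle g,b-\beta^*\rangle\ge\lambda r(r-\rho).\tag{5}$$
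*Consequently, for every $b$,*
$$\|b-\beta^*\|\le\rho+\frac{\|g\|}{\lambda}.\tag{6}$$

With $\xi=0$, inequality (6) is Theorem 4 of Wang et al. for $\mu>0$, and their Theorem 8 for $\mu=0$. The empirical versions need a tail assumption.

**Condition 2.** The vectors $\eta$ and $\delta^e$, $e\in\mathcal E$, are sub-Gaussian.

Under this condition all $Z^e$ are $K$-sub-Gaussian for some $K$. By Fact 1 and a union bound, there is an absolute constant $C_0$ with the following property. Put $c=(8C_0K^2)^{-2}$. If $0\le s\le(1\wedge c\lambda^2)n-p$, then
$$\xi\le C_0K^2\sqrt{\frac{p+s}n}\le\frac\lambda8\qquad\text{with probability at least }1-2m\exp(-s).\tag{7}$$
Substituting (7) into (6) gives their Theorems 7 and 9.

### 3.2 Convergence of the Algorithm

**Algorithm 1** (Wang et al., 2024). Start from $b_0$ and set $b_{t+1}=b_t-\alpha g_t$ for $0\le t<T$, where $g_t$ is an update direction at $b_t$. Return an iterate $\hat b\in\{b_0,\dots,b_T\}$ with the smallest $\|g_t\|$.

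**Condition 3.** Each $\nabla\widehat R_e$ is $\kappa_1$-Lipschitz, and $\|\nabla\widehat R_e(b_t)\|\le\kappa_2$ for all $e$ and $0\le t\le T$.

**Theorem 2 (Convergence).** *Assume (1) and Conditions 1 and 3, and let $\mu>0$ and $T\ge1$.*

*(a) If $\xi\le\lambda/8$ and $0<\alpha\le\big(\kappa_1+m\kappa_2^2/(2\mu)\big)^{-1}$, then*
$$\|\hat b-\beta^*\|\le\rho+\frac1\lambda\sqrt{\frac{2V}{\alpha T}},\qquad V=\widehat\Phi_\mu(b_0)+\frac\mu m.$$

*(b) Assume also Condition 2, and take $\alpha=\big(\mu+(\kappa_1+\kappa_2\sqrt m)^2/\mu\big)^{-1}$. For $0\le s\le(1\wedge c\lambda^2)n-p$, with probability at least $1-2m\exp(-s)$,*
$$\|\hat b-\beta^*\|\lesssim\frac1\lambda\left(\frac1{1+\gamma m}+\sqrt{\frac1T\Big(\frac{\kappa_1^2+m\kappa_2^2}{\mu}+\mu\Big)}\right)+\sqrt{\frac\mu\lambda}+\frac1{\sqrt\lambda}\Big(\frac{p+s}n\Big)^{1/4}.$$
*The implied constant depends only on $K$ and $\|b_0-\beta^*\|$.*

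Part (b) is Theorem 5 of Wang et al. Their sample size requirement says that the range of $s$ is nonempty. Their constants also absorb the sub-Gaussian norms and the initial objective value. Their proof uses a step size smaller by a constant factor than the one in their theorem, and part (a) covers both choices.

### 3.3 Geometric Convergence of the Last Iterate

Theorem 2 uses only (6). The stronger inequality (5) gives an additional result, which the proofs of Theorems 1 and 2 do not need.

**Theorem 3 (Last Iterate).** *Assume (1), Condition 1 and $\xi\le\lambda/8$. Let $\mu\ge0$, $L=\max_e\|\Sigma_e\|$ and $0<\alpha\le\lambda/(18L^2)$. For every $b_0$ and every choice of update directions,*
$$\|b_T-\beta^*\|\le\max\big\{3\rho,\ \exp(-\alpha\lambda T/4)\,\|b_0-\beta^*\|\big\}.$$

Wang et al. ask whether their $T^{-1/4}$ optimization error can be improved to $T^{-1/2}$. Theorem 3 with $\mu=0$ shows that it can be made exponentially small. They analyze that nonsmooth case through Moreau envelopes and select the output using proximal maps. Neither is needed when the last iterate is returned.

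### 3.4 Main Ideas of the Proofs

Consider the population problem and put $u=b-\beta^*$. By (3), the risks differ across environments only through $u^\top\Sigma_eu$. Up to the ridge penalty, the inner maximization therefore chooses the weight with the largest curvature *in the direction $u$*. The weight $w^0$ has curvature at least $\lambda$ in every direction, and this gives (5).

For convergence, suppose that the vector of risks changes by $D$. Moving the weight by $d$ then gains $\langle d,D\rangle$ and costs at least $\mu\|d\|^2$. The net gain is at most $\|D\|^2/(4\mu)$ for every $d$, so there is no need to control how the weight moves.

## 4 Conclusion

The main guarantees for NegDRO follow from comparing the maximizing weight with two others. Comparison with $w^0$ gives the landscape, and comparison with the weight at the next iterate gives descent. The first comparison alone yields geometric convergence of the last iterate. We have not addressed limited interventions, or whether the $n^{-1/4}$ term can be improved.

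## Appendix A Proofs of Main Results

### A.1 Preparation

Since $0\le\gamma\theta\le1/m$, every $w\in\Delta$ satisfies
$$w_e-\frac1m\le a_e(w)\le w_e,\qquad\sum_ea_e(w)=\theta,\qquad\sum_e|a_e(w)|\le2.\tag{8}$$
Put $S(w)=\sum_ea_e(w)\Sigma_e$. By (8) and Condition 1, $S(w^0)\succeq\lambda I$.

**Lemma 1.** *Let $\mu>0$, let $w$ maximize $f(b,\cdot)$ over $\Delta$, and for $b'\in\mathbb R^p$ put $D=\widehat R(b')-\widehat R(b)$. Then*
$$0\le\widehat\Phi_\mu(b')-\widehat\Phi_\mu(b)-\langle a(w),D\rangle\le\frac{\|D\|^2}{4\mu}.$$
*In particular, $\widehat\Phi_\mu$ is differentiable at $b$, with gradient (4).*

*Proof.* We have $f(b',\cdot)=f(b,\cdot)+\langle a(\cdot),D\rangle$. Evaluating at $w$ gives the lower bound.

The quadratic $f(b,\cdot)$ has Hessian $-2\mu I$ and is maximized over the convex set $\Delta$ at $w$. So $f(b,w+d)\le\widehat\Phi_\mu(b)-\mu\|d\|^2$ whenever $w+d\in\Delta$. Therefore
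$$f(b',w+d)-\widehat\Phi_\mu(b)-\langle a(w),D\rangle\le\langle d,D\rangle-\mu\|d\|^2\le\frac{\|D\|^2}{4\mu},$$
and maximizing over $d$ gives the upper bound. The last claim follows because $\|D\|^2=O(\|b'-b\|^2)$ as $b'\to b$. ∎

### A.2 Proof of Theorem 1

Let $u=b-\beta^*$ and $z=(1,-u)$, so that $\|z\|^2=1+r^2$. By (2), $\widehat R_e(b)=z^\top\widehat M_ez$, and $-\frac12\nabla\widehat R_e(b)$ consists of the last $p$ coordinates of $\widehat M_ez$. Comparing $\widehat M_e$ with (3) gives
$$\big|\widehat R_e(b)-(\sigma^2-2v^\top u)-u^\top\Sigma_eu\big|\le\xi\|z\|^2,\qquad\big\|\tfrac12\nabla\widehat R_e(b)-(\Sigma_eu-v)\big\|\le\xi\|z\|.\tag{9}$$

**Step-1: Curvature in the direction $u$.** Let $w$ be the weight defining $g$. From $f(b,w)\ge f(b,w^0)$ we get $\langle w-w^0,\widehat R(b)\rangle\ge-\mu$. The entries of $w-w^0$ sum to zero, so the common term $\sigma^2-2v^\top u$ in (9) cancels. Their absolute values sum to at most $2$. Hence
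$$u^\top S(w)u\ \ge\ u^\top S(w^0)u-\mu-2\xi\|z\|^2\ \ge\ \lambda r^2-\mu-2\xi\|z\|^2.\tag{10}$$

**Step-2: The inner product.** By (8) and (9),
$$\big\|\tfrac12g-S(w)u\big\|\le\theta\|v\|+2\xi\|z\|.\tag{11}$$
Combine (10) and (11), using first $r\le\|z\|$ and then $8\xi\le\lambda$:
$$\langle g,u\rangle\ \ge\ 2\lambda r^2-2\theta\|v\|r-2\mu-8\xi(1+r^2)\ \ge\ \lambda r^2-2\theta\|v\|r-(2\mu+8\xi).$$
If $r\ge\rho$, then $2\mu+8\xi\le\lambda r\sqrt{(2\mu+8\xi)/\lambda}$, and (5) follows. For $r>\rho$, the Cauchy–Schwarz inequality turns (5) into (6). For $r\le\rho$, (6) is trivial. ∎

### A.3 Proof of Theorem 2

**Step-1: Descent.** Apply Lemma 1 with $b=b_t$ and $b'=b_t-\alpha g_t$. Each $\widehat R_e$ is convex with a $\kappa_1$-Lipschitz gradient, so
$$0\le D_e+\alpha\langle\nabla\widehat R_e(b_t),g_t\rangle\le\tfrac12\kappa_1\alpha^2\|g_t\|^2.$$
Since $a_e(w)\le w_e$, this gives $\langle a(w),D\rangle\le(-\alpha+\tfrac12\kappa_1\alpha^2)\|g_t\|^2$. The affine map $\nabla\widehat R_e$ has norm at most $\kappa_2$ at $b_t$ and $b_{t+1}$, and hence on the segment between them. Thus $|D_e|\le\kappa_2\alpha\|g_t\|$, and
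$$\widehat\Phi_\mu(b_{t+1})-\widehat\Phi_\mu(b_t)\le\left(-\alpha+\frac{\alpha^2}2\Big(\kappa_1+\frac{m\kappa_2^2}{2\mu}\Big)\right)\|g_t\|^2\le-\frac\alpha2\|g_t\|^2.$$
The uniform weight has $a_e\ge0$, so $\widehat\Phi_\mu\ge-\mu/m$ everywhere. Summing over $t<T$ gives $\min_t\|g_t\|^2\le2V/(\alpha T)$. Now (6), applied at $\hat b$, proves (a).

**Step-2: Constants.** The step size in (b) satisfies
$$2\kappa_1+\frac{m\kappa_2^2}{\mu}\ \le\ \mu+\frac{\kappa_1^2+m\kappa_2^2}{\mu}\ \le\ \frac1\alpha\ \le\ 2\Big(\mu+\frac{\kappa_1^2+m\kappa_2^2}\mu\Big),$$
so (a) applies on the event (7). From $a_e(w)\le w_e$ and $\|w\|^2\ge1/m$ we get, on this event,
$$V\le\max_e\widehat R_e(b_0)\le(1+C_0)K^2\big(1+\|b_0-\beta^*\|^2\big).$$
Substituting these bounds, $\|v\|\le K^2$ and (7) into (a) proves (b). ∎

### A.4 Proof of Theorem 3

By (8), $-LI\preceq S(w)\preceq LI$ for all $w\in\Delta$. In particular $\lambda\le L$. Put $r_t=\|b_t-\beta^*\|$. Since $4\xi\le L/2$ and $4\xi\le\sqrt{8\xi\lambda}$, inequality (11) gives
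$$\|g_t\|\le2Lr_t+2\theta\|v\|+4\xi(1+r_t)\le\tfrac52Lr_t+\lambda\rho.$$
If $r_t<2\rho$, then $r_{t+1}\le2\rho+6\alpha L\rho\le3\rho$. If $r_t\ge2\rho$, then $\|g_t\|\le3Lr_t$, and (5) yields
$$r_{t+1}^2=r_t^2-2\alpha\langle g_t,b_t-\beta^*\rangle+\alpha^2\|g_t\|^2\le(1-\alpha\lambda+9\alpha^2L^2)r_t^2\le(1-\alpha\lambda/2)r_t^2.$$
In both cases $r_{t+1}\le\max\{3\rho,\exp(-\alpha\lambda/4)r_t\}$. Induction on $t$ completes the proof. ∎
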